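# A SHARP COKURTOSIS THRESHOLD FOR ROOT-$n$ ESTIMATION OF MARKOWITZ'S OPTIMAL RETURN UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

When the number of assets $p$ is comparable with the sample size $n$, the standard corrections of the plug-in Markowitz return assume independent components or an elliptical law. We assume only that the return vectors are i.i.d. and that standardized portfolio returns have uniformly bounded moments of some order above four. Let $p_*$ be the largest eigenvalue of the standardized cokurtosis matrix. If $\limsup p_*/n<1$, one concave program, free of tuning parameters, estimates any given bilinear form of the inverse second-moment matrix at the rate $n^{-1/2}$. It estimates the efficient frontier at the same relative rate when the relevant Sharpe ratios are bounded away from zero. The covariance matrix may be any nonsingular matrix. Conversely, take any sequence of such laws with $p/n$ bounded and $\liminf p_*/n>1$, whose minimum-variance discount factor has no limiting atom at zero. Then no estimator of the maximal Sharpe ratio attains the rate $n^{-1/2}$ uniformly over a neighborhood of fixed radius, however small.

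KEY WORDS: mean-variance optimization, large random matrix, cokurtosis, bias correction, minimax lower bound.

## 1. INTRODUCTION

The optimal return in the mean-variance problem of Markowitz (1952) depends on the inverse of a covariance matrix that must be estimated. Bai, Liu, and Wong (2009) showed that, when $p/n\to y\in(0,1)$, the plug-in estimate exceeds the optimal return by the factor $(1-y)^{-1/2}$, and they removed this factor with a bootstrap. Their stated aim was a procedure valid for returns of any distribution. Their theorem concerns linear images of vectors with independent entries, and this restriction matters. El Karoui (2010) showed that a common random volatility changes the factor, and he gave a correction for elliptical laws. Two questions remain. Is there one correction that works without a model for the dependence between assets? How many observations does it need?

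Existing answers restrict the law, the covariance matrix, or the dimension. For Gaussian data, root-$n$ estimation is possible in proportional dimension (Kan and Zhou 2007; see Chen, Liu, and Mukherjee 2025 for regression). Kong and Valiant (2018) obtain consistency for a closely related functional under moment conditions when the covariance is well conditioned. Hong, Li, and Pan (2026) give consistent moment-based estimators for $p>n$. Higher-order bias corrections go back to Robins et al. (2008), and Fan, Weng, and Zhou (2019) use an iterated correction for the squared Sharpe ratio. To our knowledge, the widest range for model-free root-$n$ estimation is that of Chang and Kuchibhotla (2026), who prove asymptotic normality under fourth moments when $p\log^2 n=o(n)$. On the negative side, Verzelen and Gassiat (2018) show that explained variance cannot be estimated with an unknown covariance when $p\ge n^{1+c}$.

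We show that the root-$n$ rate is governed by an effective dimension $p_*\ge p$, the top eigenvalue of the cokurtosis matrix. Throughout, observations are i.i.d. and portfolio returns have bounded standardized moments of some order above four. When $p_*/n$ stays below one, reweighting the observations by the solution of a log-determinant program gives the root-$n$ rate (Theorems 3.1 and 3.2). For independent components, $p_*=p+O(1)$ and the weights reproduce the correction of Bai, Liu, and Wong. When $p_*/n$ stays above one and $p/n$ is bounded, no estimator has this rate uniformly near the given law (Theorem 3.3). This converse holds at every law satisfying a no-atom condition, and not only at a least favorable law. For Student returns with five degrees of freedom, the boundary is $n=3p$.

Several ingredients have precedents. Niu et al. (2025) remove the bias of an inverted row-sampled matrix with weights computed from known population leverage scores, using at least order $p\log p$ samples. These are the oracle weights $d^*$ below. Here they are unknown, and they may be negative. Our program is a signed form of the D-optimal design problem of Kiefer and Wolfowitz (1960), posed on the orthogonal complement of the data. Adding observations one at a time while shifting a resolvent follows Batson, Spielman, and Srivastava (2012) and Srivastava and Vershynin (2013). The lower bound uses the path kernels that appear in Robins et al. (2008) and Kong and Valiant (2018), and a telescoping argument in the spirit of Montanari (2008).

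## 2. THEORY

Known results are labeled propositions. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{HS}$ and $\|\cdot\|_*$ for the Hilbert–Schmidt and nuclear norms. The $L^s$ norm of a random variable is $\|\cdot\|_s$, and $\circ$ is the entrywise product. For a vector $w$, put $|w|_s=(n^{-1}\sum_i|w_i|^s)^{1/s}$.

### 2.1. Optimal Solution

Let $x\in\mathbb R^p$ be the vector of returns, with law $P$, mean $\mu$, and nonsingular covariance $\Sigma$. We observe i.i.d. copies $x_1,\dots,x_n$. Both $p$ and $P$ may depend on $n$. The optimal return at risk level $\sigma_0>0$ is
$$R=\max\{c^\top\mu:\ c^\top\mathbf 1\le1,\ c^\top\Sigma c\le\sigma_0^2\}.$$
Put $m=p+1$ and
$$\tilde x=\binom1x,\qquad \Omega=(E\tilde x\tilde x^\top)^{-1},\qquad v_r=\binom1{r\mathbf 1},\qquad \theta(r)=(\mu-r\mathbf 1)^\top\Sigma^{-1}(\mu-r\mathbf 1).$$

PROPOSITION 2.1 (cf. Merton 1972; Pav 2013). *We have*
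$$R=\min_{r\ge0}\big\{r+\sigma_0\sqrt{\theta(r)}\big\},\qquad 1+\theta(r)=v_r^\top\Omega v_r .$$

The first identity is Lagrange duality for the budget constraint, and the second is block inversion. The maximal Sharpe ratio is $\sqrt{\theta(0)}$, and $R=\sigma_0\sqrt{\theta(0)}$ when the budget constraint is slack.

### 2.2. Effective Dimension

Let $z=\Omega^{1/2}\tilde x$, so that $Ezz^\top=I_m$. Up to an orthogonal transformation, $z=(1,\Sigma^{-1/2}(x-\mu))$.

ASSUMPTION M. There are constants $q\in(2,3]$ and $\kappa$, independent of $n$, such that $\|u^\top z\|_{2q}\le\kappa\|u\|$ for all $u\in\mathbb R^m$.

DEFINITION 2.1. The *effective dimension* of $P$ is
$$p_*=\max\{E(z^\top Bz)^2:\ B=B^\top,\ \|B\|_{HS}=1\}.$$

This is the largest eigenvalue of the cokurtosis matrix $E(z\otimes z)(z\otimes z)^\top$. Equivalently, $p_*/n$ is the norm of the operator
$$\mathcal T(B)=n^{-1}E\,(z^\top Bz)\,zz^\top,$$
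which is positive semidefinite on symmetric matrices with the Hilbert–Schmidt inner product. Taking $B=I/\sqrt m$ gives $p_*\ge m$, and Assumption M gives $p_*\le\kappa^4m$.

We need two martingale inequalities.

PROPOSITION 2.2 (Burkholder 1973). *For real martingale differences $\Delta_j$ and $s\ge2$,*
$$\Big\|\sum\Delta_j\Big\|_s^2\le C_s\sum\|\Delta_j\|_s^2,\qquad E\Big|\sum\Delta_j\Big|^s\le C_sE\Big(\sum E_{j-1}\Delta_j^2\Big)^{s/2}+C_s\sum E|\Delta_j|^s .$$

## 3. ESTIMATION

### 3.1. Reweighted Estimator

Let $X$ be the $n\times m$ matrix with rows $\tilde x_i^\top/\sqrt n$. Suppose it has rank $m$, and let the columns of $X_\perp$ be a basis of $\ker X^\top$. For $d\in\mathbb R^n$, put $D=\operatorname{diag}(d)$, and call $d$ *feasible* if $X_\perp^\top DX_\perp\succ0$. The entries of $d$ may have either sign. Define
$$\hat d=\operatorname*{arg\,max}_{d\ \text{feasible}}\Big\{\log\det(X_\perp^\top DX_\perp)-\sum_{i=1}^nd_i\Big\}.\tag{3.1}$$
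For feasible $d$, write
$$L(d)=\begin{pmatrix}0&X^\top\\X&-D\end{pmatrix},\qquad L(d)^{-1}=\begin{pmatrix}F(d)&V(d)^\top\\V(d)&-M(d)\end{pmatrix}.\tag{3.2}$$
Then $M(d)=X_\perp(X_\perp^\top DX_\perp)^{-1}X_\perp^\top$. The objective in (3.1) is concave, with gradient $\operatorname{diag}M(d)-\mathbf 1$ and Hessian $-M(d)\circ M(d)$.

Our estimator is $\hat\Omega=F(\hat d)$. When no $\hat d_i$ vanishes,
$$\hat\Omega=\Big(\frac1n\sum_{i=1}^n\frac{\tilde x_i\tilde x_i^\top}{\hat d_i}\Big)^{-1}.$$
Set $\hat\Omega=0$ if $X$ is rank deficient or (3.1) has no unique solution. Finally, put
$$\hat\theta(r)=(v_r^\top\hat\Omega v_r-1)_+,\qquad \hat R=\min_{r\ge0}\Big\{r+\sigma_0\sqrt{\hat\theta(r)}\Big\}.$$

REMARK 3.1. The motivation is as follows. Adding a vector $\xi$ with weight $1/d$ to a matrix with inverse $F$ changes that inverse by $-F\xi\xi^\top F/(d+\xi^\top F\xi)$. The denominator causes the overprediction, and in general it varies across observations. For observation $i$ it equals $1/M_{ii}(d)$. The first-order conditions of (3.1) set all $n$ denominators equal to one.

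### 3.2. Estimation below the Threshold

Let $d_i^*=1-\|z_i\|^2/n$. These weights depend on the unknown $\mu$ and $\Sigma$.

THEOREM 3.1. *Let Assumption M hold and let $p_*\le\rho n$ with $\rho<1$. For each $\alpha>0$ there are $K$ and $n_0$, depending only on $(\alpha,q,\kappa,\rho)$, with the following property. For $n\ge n_0$ and any nonrandom $a,b\in\mathbb R^m$, with probability at least $1-\alpha$, program (3.1) has a unique solution, $\max_i|\hat d_i-d_i^*|\le Kn^{1/q-1/2}$, and*
$$|a^\top(\hat\Omega-\Omega)b|\le\frac K{\sqrt n}\,(a^\top\Omega a)^{1/2}(b^\top\Omega b)^{1/2}.$$

Apply this to an $\Omega$-orthonormal basis of the plane that contains all $v_r$. Proposition 2.1 then gives the next result.

THEOREM 3.2. *Uniformly over the laws in Theorem 3.1,*
$$\sup_r\frac{|\hat\theta(r)-\theta(r)|}{1+\theta(r)}=O_P(n^{-1/2}).$$
*If $\inf_{r\ge0}\theta(r)$ is also bounded away from zero, then $\sup_{\sigma_0>0}|\hat R/R-1|=O_P(n^{-1/2})$.*

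The theorem covers bounded Sharpe ratios as well as the regime $\theta\asymp n$ of Bai, Liu, and Wong. It does not require knowing whether the budget constraint binds.

An invertible linear change of the $\tilde x_i$ leaves $\hat d$ unchanged and transforms $\hat\Omega$ as it does $\Omega$. We may therefore take the rows of $X$ to be $z_i^\top/\sqrt n$. By polarization, Theorem 3.1 follows from two lemmas, proved in the Appendix. Put $c=(q-2)/(8q)$.

LEMMA 3.1. *Under the assumptions of Theorem 3.1, let $a$ be a nonrandom unit vector. For suitable $K$ and all large $n$, with probability at least $1-\alpha$, $X$ has rank $m$, $d^*$ is feasible, and the blocks (3.2) at $d^*$ satisfy:*

(a) *$|a^\top Fa-1|$, $|Va|_4$, and $|\operatorname{diag}M-\mathbf 1|_q$ are at most $Kn^{-1/2}$;*

(b) *$\sum_{i\ne j}|M_{ij}|^{2q}\le Kn^{2-q}$ and $\|M\|\le n^{1/2-c/2}$;*

(c) *$M\circ M\succeq K^{-1}I$.*

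LEMMA 3.2. *Suppose that a feasible $d^*$ satisfies (a)–(c). There are $K'$ and $n_0$, depending only on $(K,q)$, such that for $n\ge n_0$ program (3.1) has a unique solution, and both $|\hat d-d^*|_q$ and $|a^\top F(\hat d)a-1|$ are at most $K'n^{-1/2}$.*

### 3.3. Impossibility above the Threshold

Let $\mathcal N_\epsilon(P)$ be the set of laws $Q$ with $|dQ/dP-1|\le\epsilon$, and let $\Omega_Q$ be the matrix $\Omega$ computed under $Q$.

THEOREM 3.3. *Let Assumption M hold, let $p/n$ be bounded, and let $\liminf p_*/n>1$. Let $v=v^{(n)}\ne0$ satisfy*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big(|v^\top\Omega\tilde x|\le\delta\sqrt{v^\top\Omega v}\Big)=0.\tag{3.3}$$
*Then, for every $\epsilon\in(0,1)$ and $L_0<\infty$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{Q\in\mathcal N_\epsilon(P)}Q^{\otimes n}\Big(|\hat\psi-v^\top\Omega_Qv|>\frac{L_0}{\sqrt n}\,v^\top\Omega v\Big)\ge\frac14 .$$
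*The infimum is over all estimators, which may depend on $P$.*

The proof is in the Appendix.

REMARK 3.2. For $v=v_0$, the variable in (3.3) is $1-\mu^\top\Sigma^{-1}(x-\mu)$, the minimum-variance discount factor of Hansen and Jagannathan (1991). Condition (3.3) holds if the standardized return of the portfolio $\Sigma^{-1}\mu$ has a uniformly bounded density. Use the density bound when $\theta(0)\ge\delta$ and Chebyshev's inequality otherwise.

THEOREM 3.4. *Let Assumption M hold, let $v_0$ satisfy (3.3), and let $\theta(0)$ be bounded away from zero. Suppose that $p_*/n$ has a finite limit $\rho\ne1$. The maximal Sharpe ratio can be estimated with relative error $O_P(n^{-1/2})$, uniformly over $\mathcal N_\epsilon(P)$ for some fixed $\epsilon>0$, if and only if $\rho<1$.*

*Proof.* For $Q\in\mathcal N_\epsilon(P)$ we have $(1-\epsilon)I\preceq E_Qzz^\top\preceq(1+\epsilon)I$. Hence $Q$ satisfies Assumption M with a slightly larger constant, and
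$$p_*(Q)\le\frac{1+\epsilon}{(1-\epsilon)^2}\,p_*,\qquad \frac1{1+\epsilon}\le\frac{1+\theta_Q(0)}{1+\theta(0)}\le\frac1{1-\epsilon}.$$
If $\rho<1$, Theorem 3.2 applies throughout a small neighborhood. If $\rho>1$, an estimator $\hat s$ with the stated accuracy would make $\hat\psi=1+\hat s^2$ contradict Theorem 3.3. □

## 4. ILLUSTRATION

We give three analytical examples. The constant coordinate of $z$ changes $p_*$ by at most 3, by the Cauchy–Schwarz inequality, so we may compute with $w=\Sigma^{-1/2}(x-\mu)$.

*Independent components.* Let $w$ have independent entries with bounded moments of order $2q$. Then $E(w^\top Bw)^2\le(\operatorname{tr}B)^2+C\|B\|_{HS}^2$, so $p_*=p+O(1)$ and every $y<1$ is covered. Proposition 2.2 gives Assumption M and, with a union bound, $\max_i|d_i^*-(1-y)|\to0$ in probability. Thus $\hat\Omega$ lies between $(1-y\pm o_P(1))(X^\top X)^{-1}$. When $\theta(0)\to\infty$, the program therefore multiplies the plug-in Sharpe ratio by $\sqrt{1-y}+o_P(1)$, which is the correction of Bai, Liu, and Wong.

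*Common volatility.* Let $w=\sqrt\tau\,g$, where $g$ is standard normal and $\tau$ is independent of $g$, with $E\tau=1$ and $E\tau^q<\infty$. Then $p_*=pE\tau^2+O(1)$. For Student returns with $\nu>4$ degrees of freedom, (3.3) holds and the threshold is
$$y=\frac{\nu-4}{\nu-2}.$$
Between this value and one, the sample covariance matrix is invertible, but no root-$n$ estimator is robust to small departures from the Student law.

*Failure of consistency.* Fix $y<1<\rho$ and $\pi\in(y/\rho,y)$. Let $\tau=1/\pi$ with probability $\pi$ and $\tau=0$ otherwise. Put $x=e_1+\sqrt\tau\,(\beta^\top g+\sigma g_0,\ g)$, with $(g_0,g)$ standard normal in $\mathbb R^p$. Then $\theta(0)=\sigma^{-2}$ and $p_*/n\to y/\pi<\rho$.

With probability tending to one, at most $p-1$ observations have $\tau\neq0$, and their vectors $g$ have a nonsingular Gram matrix $\Gamma$. Draw $\beta\sim N(0,t^2I)$. Given these vectors, the rescaled first coordinates are normal with covariance $t^2\Gamma+\sigma^2I$. As $t\to\infty$, the laws for $\sigma=1$ and $\sigma=2$ merge in total variation. So over the whole class $p_*\le\rho n$, with $\kappa$ large enough to include this example, no estimator is uniformly consistent.

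## 5. CONCLUSION

For i.i.d. returns satisfying Assumption M, the overprediction of the Markowitz return can be corrected at the parametric rate by one concave program whenever $p_*/n$ stays below one. Under the conditions of Theorem 3.4, no method has a wider range. We have not treated the critical case $p_*/n\to1$, serial dependence, or the limiting distribution of the estimator. The results concern the population frontier, and they do not say that an estimated allocation attains that frontier out of sample.

## APPENDIX

### Proof of Lemma 3.1

Put $\xi=z/\sqrt n$ and $[B]_s=\|\xi^\top B\xi\|_s$, computed with $B$ held fixed. Assumption M, the singular value decomposition, and Hölder's inequality give
$$\big\|\,\|B\xi\|\,\big\|_{2q}\le\frac{\kappa\|B\|_{HS}}{\sqrt n},\qquad [B]_q\le\frac{\kappa^2\|B\|_*}n,\qquad \|Ef\xi\xi^\top\|\le\frac{\kappa^2\|f\|_2}n\tag{A.1}$$
for any scalar random variable $f$. In particular, $\|\mathcal TB\|\le\kappa^2[B]_2$. Since $m\le p_*\le n$, also $[B]_2\le n^{-1/2}\|B\|_{HS}\le\|B\|$.

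**Step 1: A stopped recursion.** We construct symmetric matrices $G_0,\dots,G_n$ of order $m+n$, starting from $G_0=\operatorname{diag}(I_m,0)$. Name their blocks $F,V,-M$ as in (3.2). Let $W=(F\ \ V^\top)$, and let $f_k$ be the $(m+k)$th coordinate vector. Fix large constants $\Lambda$ and $\Lambda'$. Call $G$ *regular* if

- (R1) $\operatorname{tr}F^2\le2n/(1-\rho)$;
- (R2) $[F-I]_q\le\Lambda n^{-1/2}$;
- (R3) $\sum_{l\le m+n}\|We_l\|^{2q}\le\Lambda n$;
- (R4) $\|G\|\le n^{1/2-c/2}$;
- (R5) $\sum_{i\ne j}|M_{ij}|^{2q}\le\Lambda'n^{2-q}$.

Suppose $G=G_{k-1}$ is regular, and write $\xi=\xi_k$. Put
$$J=(I-F/n)^{-1},\qquad h=W^\top J\xi,\qquad \beta=\xi^\top(JF-I)\xi .$$
*Accept* the observation if $|\beta|\le n^{-c}$ and $|h|_{2q}\le n^{-1/4-c}$. Let $\omega=(1+\beta)^{-1}$ if it is accepted and $\omega=0$ otherwise. With $\Xi=\omega J\xi\xi^\top J-J/n$, set
$$\begin{aligned}G_k&=G+W^\top JW/n-\omega(h-f_k)(h-f_k)^\top\\&=G-W^\top\Xi W+\omega(hf_k^\top+f_kh^\top-f_kf_k^\top).\end{aligned}\tag{A.2}$$
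If $G_{k-1}$ is not regular, set $G_k=G_{k-1}$ and let $\omega,h,\beta,\Xi$ vanish. Thus all $G_k$ are regular if $G_n$ is. Note that $G_kf_j=0$ for $j>k$.

Let $\mathcal E$ be the event that $G_n$ is regular and all observations are accepted. On $\mathcal E$, the leading block of $G_k$ of order $m+k$ is the inverse of
$$L_k=\begin{pmatrix}(1-k/n)I&X_k^\top\\X_k&-\operatorname{diag}(d_1^*,\dots,d_k^*)\end{pmatrix},$$
where $X_k$ consists of the first $k$ rows of $X$. Indeed, lowering the upper left block by $I/n$ adds $W^\top JW/n$ to the inverse. No eigenvalue crosses zero on the way, because $\|F\|<n$. The new row and column then have Schur complement $-(1+\beta)<0$, which gives (A.2).

Hence $L_n=L(d^*)$ has $m$ positive and $n$ negative eigenvalues. Its invertibility forces $X$ to have rank $m$. It is then congruent to $I_m\oplus(-I_m)\oplus(-X_\perp^\top D^*X_\perp)$, so $d^*$ is feasible.

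Below, $C$ depends only on $(q,\kappa,\rho)$, and $C_\Lambda$ also depends on $\Lambda$. We take $n$ large after fixing $\Lambda$ and $\Lambda'$. The symbols $O$ and $o$ may depend on all these constants but not otherwise on $P$.

**Step 2: One-step estimates.** In this step, condition on a regular $G_{k-1}$. By (R4), $\|J-I\|\le n^{-1/2}$. By (R1), $JF-F=JF^2/n$ has nuclear norm at most $C$, so $\|\beta\|_q\le[F-I]_q+C/n$. By (R3), $E|h|_{2q}^{2q}\le C_\Lambda n^{-q}$. Markov's inequality gives
$$P(\text{rejection})\le C_\Lambda n^{-q/2+2qc}=C_\Lambda n^{-1-(q-2)/4}.\tag{A.3}$$
Therefore $\|\omega-1\|_2\le2[F-I]_q+n^{-1/2}$. Since $E\Xi=J\,E[(\omega-1)\xi\xi^\top]J+(J^2-J)/n$, (A.1) yields
$$\|E\Xi\|\le\frac Cn\big([F-I]_q+n^{-1/2}\big)\le C_\Lambda n^{-3/2},\qquad \|u^\top\Xi v\|_q\le\frac Cn\|u\|\|v\|.\tag{A.4}$$
The first block of $h$ is $FJ\xi$. By (R1) and (R3), the $L^{2q}$ norms of $\|FJ\xi\|$ and $\|h\|$ are at most $C$ and $C_\Lambda$, respectively. On acceptance,
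$$\|h\|^2\le2n^{1/2-2c},\qquad \sum_l|h_l|^{2q}\le1.\tag{A.5}$$

**Step 3: Conditions (R2) and (R3).** Call $b$ a *test vector* if it is a nonrandom unit vector in $\mathbb R^m\times\{0\}$ or one of the $f_i$. We claim that
$$E\|W_kb\|^{2q}\le C\quad\text{for all }k.\tag{A.6}$$
If $b=f_i$, then $W_kb=0$ for $k<i$, and $W_ib=\omega FJ\xi_i$ obeys the bound. At every other regular step, $w=Wb$ changes by $\zeta=-F\Xi w$. By Step 2 and (R4),
$$\|E_{k-1}\zeta\|\le\|w\|/n,\qquad E_{k-1}\|\zeta\|^2\le C\|w\|^2/n,\qquad E_{k-1}\|\zeta\|^{2q}\le Cn^{-q/2}\|w\|^{2q}.$$
The last bound uses (A.5). Taylor's formula gives
$$\|w+\zeta\|^{2q}\le\|w\|^{2q}+2q\|w\|^{2q-2}w^\top\zeta+C\big(\|w\|^{2q-2}\|\zeta\|^2+\|\zeta\|^{2q}\big).$$
So each step multiplies the moment by at most $1+C/n$, which proves (A.6).

Let $Y_k=\sum_{j\le k}W_{j-1}^\top\Xi_jW_{j-1}$, and split it into its martingale and drift parts. For test vectors $a$ and $b$, Proposition 2.2, (A.4), and (A.6) bound the martingale part of $a^\top Y_kb$ by $Cn^{-1/2}$ in $L^q$. Including the drift,
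$$\|a^\top Y_kb\|_q\le C_\Lambda n^{-1/2}.\tag{A.7}$$

For (R2) we need a constant free of $\Lambda$. The upper left block of $Y_k$ is $I-F_k$. Apply the martingale bound with $a=b$ an independent copy of $\xi$. For the drift, use $[F(E_{j-1}\Xi_j)F]_q\le C\|E_{j-1}\Xi_j\|$, which follows from (R1). Then $\varepsilon_k=\|[F_k-I]_q\|_q$ satisfies
$$\varepsilon_k\le Cn^{-1/2}+\frac Cn\sum_{j<k}\varepsilon_j .$$
Gronwall's lemma gives $\varepsilon_n\le Cn^{-1/2}$. With (A.6), this shows that $G_n$ violates (R2) or (R3) with probability at most $C/\Lambda$.

**Step 4: Condition (R5).** We show that, for a test vector $b$,
$$E\sum_l|e_l^\top Y_nb|^{2q}\le C_\Lambda n^{1-q}.\tag{A.8}$$
Apply the second inequality of Proposition 2.2 to each coordinate and sum over $l$. By (A.4) and Jensen's inequality, the conditional variances and drifts contribute at most
$$C_\Lambda n^{-q-1}\sum_{j<n}E\Big[\mathbf 1\{G_j\text{ regular}\}\,\|W_jb\|^{2q}\sum_l\|W_je_l\|^{2q}\Big]\le C_\Lambda n^{1-q}.$$
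For the remaining term, (A.5) and (R3) give
$$\sum_l|e_l^\top W^\top\Xi Wb|^{2q}\le C|h^\top b|^{2q}+C_\Lambda n^{1-2q}\|Wb\|^{2q}.$$
By (A.6), $E|h^\top b|^{2q}\le Cn^{-q}$. Summing over the $n$ steps proves (A.8).

Write $h^{(j)}$ for the vector $h$ at step $j$. By (A.2), the blocks of $G_n$ satisfy, for $i<j$,
$$M_{ij}=f_i^\top Y_nf_j-\omega_jf_i^\top h^{(j)},\qquad M_{ii}=\omega_i+f_i^\top Y_nf_i,\qquad (Va)_i=\omega_ia^\top h^{(i)}-f_i^\top Y_na .$$
On $\mathcal E$ we have $|\omega_i-1|\le2|\beta_i|$. Hence (A.7) and (A.8) give
$$E\sum_{i\ne j}|M_{ij}|^{2q}\le C_\Lambda n^{2-q},\quad E|Va|_{2q}^{2q}\le C_\Lambda n^{-q},\quad E\,\mathbf 1_{\mathcal E}|\operatorname{diag}M-\mathbf 1|_q^q\le C_\Lambda n^{-q/2}.\tag{A.9}$$
In particular, $G_n$ violates (R5) with probability at most $C_\Lambda/\Lambda'$.

**Step 5: Condition (R4).** Let $H=G_k-G$ at a regular step. Expansion and the Cauchy–Schwarz inequality give
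$$\operatorname{tr}(G+H)^4\le\operatorname{tr}G^4+4\operatorname{tr}G^3H+8\|GH\|_{HS}^2+3\operatorname{tr}H^4 .$$
Recall that $Gf_k=0$ and that $W$ consists of rows of $G$. Step 2 and (R4) imply
$$\begin{aligned}|E_{k-1}\operatorname{tr}G^3H|&\le\|E_{k-1}\Xi\|\,\|G\|\operatorname{tr}G^4\le n^{-1}\operatorname{tr}G^4,\\ E_{k-1}\|GH\|_{HS}^2&\le Cn^{-2}\|G\|^2\operatorname{tr}G^4+CE_{k-1}(1+\|h\|^2)\|Gh\|^2\le C_\Lambda n^{-1}\operatorname{tr}G^4,\\ E_{k-1}\operatorname{tr}H^4&\le Cn^{-2}\operatorname{tr}G^4+CE_{k-1}\omega^4(1+\|h\|^2)^4\le Cn^{-2}\operatorname{tr}G^4+C_\Lambda n^{1-4c}.\end{aligned}$$
In the last line, two of the four factors $1+\|h\|^2$ are bounded by (A.5). It follows that $E\operatorname{tr}G_n^4\le C_\Lambda n^{2-4c}$. So $G_n$ violates (R4) with probability at most $C_\Lambda n^{-2c}$.

**Step 6: Condition (R1).** This is where the threshold enters. As $\rho<1$, the operator $\mathcal S_k=(\mathrm{Id}-\frac kn\mathcal T)^{-1}$ exists for $k\le n$, and $\|\mathcal S_kB\|_{HS}\le\|B\|_{HS}/(1-\rho)$. From $\mathcal S_k=\mathrm{Id}+\frac kn\mathcal T\mathcal S_k$ and the bounds following (A.1), we also get $\|\mathcal S_kB\|\le C\|B\|$.

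Let $k_0$ be the first index at which $G_k$ is not regular, with $k_0=n$ if there is none. For nonrandom symmetric $B$, put
$$Z_k(B)=F_kBF_k-\mathcal S_{k\wedge k_0}B .$$
Suppose $\|B\|\le1$. At a regular step $F_k=F-H_0$, where $H_0=F\Xi F$, and $FBF$ changes by
$$-H_0BF-FBH_0+H_0BH_0 .$$
We have $\|F\|+\|H_0\|\le Cn^{1/2-c/2}$ and $\|H_0\|_*\le2\|FJ\xi\|^2+C$. By (A.1), the increment has mean square at most $Cn^{-1-c}$ in the Hilbert seminorm $[\cdot]_2$. The martingale part of $Z_k(B)$ therefore has mean square at most $Cn^{-c}$.

We now compute the drift. The two linear terms contribute $o(1/n)$ in $[\cdot]_2$, because
$$\|E_{k-1}H_0BF\|_*\le\|E_{k-1}\Xi\|\,\|F\|\operatorname{tr}F^2=o(1).$$
For the quadratic term, put $B'=FBF$, so that $\|B'\|\le n^{1-c}$ and $\|B'\|_*\le Cn$. In operator norm,
$$E_{k-1}\Xi B'\Xi=J\,E_{k-1}\big[\omega^2(\xi^\top JB'J\xi)\xi\xi^\top\big]J+O(n^{-1-c})=n^{-1}\mathcal T(B')+o(1/n).$$
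To justify the second equality, note that $\omega^2-1$ is bounded and tends to zero in $L^2$, that $[JB'J]_q\le C$ with $q>2$, and that $[JB'J-B']_2\le Cn^{-1/2}$. Thus $\omega^2\xi^\top JB'J\xi-\xi^\top B'\xi\to0$ in $L^2$, and (A.1) applies.

By (R1), $[FB''F]_2\le C\|B''\|$ for every $B''$. Also $(\mathcal S_k-\mathcal S_{k-1})B=n^{-1}\mathcal S_{k-1}\mathcal T\mathcal S_{k-1}B+O(n^{-2})$ in operator norm. Up to $o(1/n)$ in $[\cdot]_2$, the drift of $Z_k(B)$ at a regular step is therefore
$$\frac1n\Big\{F\,\mathcal T\big(Z_{k-1}(B)\big)F+Z_{k-1}(\mathcal T\mathcal S_{k-1}B)\Big\}.$$
So $\varepsilon'_k=\sup_{\|B\|\le1}E[Z_k(B)]_2$ satisfies $\varepsilon'_k\le o(1)+\frac Cn\sum_{j<k}\varepsilon'_j$, and $\varepsilon'_n=o(1)$. Finally,
$$n^{-1}\operatorname{tr}F_n^2\le n^{-1}\operatorname{tr}\mathcal S_{k_0}I+[Z_n(I)]_2\le(1-\rho)^{-1}+o_P(1).$$
Hence $G_n$ violates (R1) with probability $o(1)$.

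Steps 3–6 and (A.3) give $P(\mathcal E^c)\le C/\Lambda+C_\Lambda/\Lambda'+o(1)$. Choose $\Lambda$ and then $\Lambda'$ to make this less than $\alpha/2$. Parts (a) and (b) follow from regularity, (A.7), and (A.9).

**Step 7: Part (c).** Let $A$ be the off-diagonal part of $M$. At a regular step, let $\eta=VJ\xi$ be the last block of $h$, and put $u_k=\omega\,\eta\circ\eta$ and $\Psi=VJV^\top/n$. At other steps put $u_k=0$. Since $V\Xi V^\top=\omega\eta\eta^\top-\Psi$, (A.2) shows that the increment of $A\circ A$ is the off-diagonal part of
$$\omega(u_ke_k^\top+e_ku_k^\top)+u_ku_k^\top+\big\{2A\circ(V\Xi V^\top)-2\omega(\eta\eta^\top)\circ\Psi+\Psi\circ\Psi\big\}.\tag{A.10}$$
We show that the terms in braces sum to $o_P(1)$ in operator norm. The same then holds for their off-diagonal part.

Write $\|\cdot\|_{\ell^4}$ for the unnormalized entrywise norm. For $\|B\|\le2$, (R3) and (R4) give
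$$\sum_{i,j}(VBV^\top)_{ij}^2\le4\|V\|^2\|V\|_{HS}^2=o(n^2),\qquad \sum_{i,j}|(VBV^\top)_{ij}|^{2q}=O(n^2).$$
Interpolation yields $\|VBV^\top\|_{\ell^4}=o(n^{1/2})$. Also $\|A\|_{\ell^4}=O(1)$ by (R5), and $E_{k-1}\|\eta\|_{\ell^4}^4=O(1/n)$. Now use $\|B\circ B'\|_{HS}\le\|B\|_{\ell^4}\|B'\|_{\ell^4}$. The last two terms in braces have expected Hilbert–Schmidt norm $o(1/n)$. By (A.4), so does the conditional mean of the first.

What remains is twice the martingale with differences $\Theta_k-E_{k-1}\Theta_k$, where $\Theta_k=\omega A\circ(\eta\eta^\top)$. The same bounds give $E\|\Theta_k\|_{HS}^2=O(1/n)$. Split $\eta=\eta'+\eta''$, where $\eta'$ keeps the entries of size at most $n^{-1/2+c/8}$. Then
$$\|A\circ(\eta'\eta'^\top)\|\le n^{-1+c/4}\|A\|=o(n^{-1/2}),\qquad E_{k-1}\|\eta''\|_{\ell^4}^4=o(1/n),$$
the latter because $E_{k-1}\sum_i|\eta_i|^{2q}=O(n^{1-q})$. The terms involving $\eta''$ have Hilbert–Schmidt norm at most $2\|A\|_{\ell^4}\|\eta\|_{\ell^4}\|\eta''\|_{\ell^4}$. Hence $E\|\Theta_k\|^2=o(1/n)$.

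The convex function $\Phi(B)=(\operatorname{tr}B^4)^{1/2}$ has second derivative at most $6\Phi(H)$ in direction $H$. This is the smoothness of the Schatten norm (Tomczak-Jaegermann 1974), and it follows by direct differentiation. Since $\|B\|^2\le\Phi(B)\le\|B\|\|B\|_{HS}$,
$$E\Big\|\sum_k(\Theta_k-E_{k-1}\Theta_k)\Big\|^2\le12\sum_kE\,\Phi(\Theta_k)=o(1).$$

Let $U$ be the matrix with columns $u_1,\dots,u_n$. It is strictly upper triangular, and $E\|U\|_{HS}^2=O(1)$. The diagonal of $UU^\top$ is negligible, since
$$E\sum_i\Big(\sum_kU_{ik}^2\Big)^{q/2}\le n^{q/2-1}\sum_{i,k}E|U_{ik}|^q=O(n^{1-q/2}).$$
On $\mathcal E$, both $\max_k|\omega_k-1|$ and $\max_i|M_{ii}-1|$ are $o_P(1)$. Summing (A.10) therefore gives, on $\mathcal E$,
$$M\circ M=(I+U)(I+U)^\top+o_P(1).$$
The eigenvalues $\lambda_i$ of $(I+U)(I+U)^\top$ have product $1$ and sum $n+\|U\|_{HS}^2$. So $\sum_i(\lambda_i-1-\log\lambda_i)=\|U\|_{HS}^2$. Every term of this sum is nonnegative, so $\min_i\lambda_i\ge\exp(-1-\|U\|_{HS}^2)$. This proves (c). □

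### Proof of Lemma 3.2

Here $O$ and $o$ depend only on $(K,q)$. Let $A$ be the off-diagonal part of $M$, and put $\mathcal H=M\circ M$ and $b_i=|Ae_i|_{2q}^2$. By (a), $\max_i|M_{ii}-1|=o(1)$. By (b), $|b|_q=O(1/n)$ and $\|\mathcal H\|=O(1)$.

Hölder's inequality gives $|(A\circ A)w|_q\le n|b|_q|w|_2$. Hence $|w|_q\le2|\mathcal Hw|_q+O(1)|w|_2$. By (c), $|w|_2\le K|\mathcal Hw|_2$. So there is a constant $K_1$ such that
$$|\mathcal H^{-1}w|_q\le K_1|w|_q\quad\text{for all }w.\tag{A.11}$$

Let $e$ be a unit vector and $g=M^{1/2}e$. Then $gg^\top\preceq M$, so the Schur product theorem gives $\sum_ig_i^4\le\|\mathcal H\|$. Thus $|g|_4=O(n^{-1/4})$. By (b), $|g|_2=o(n^{-1/4})$. Interpolation gives $|g|_s=o(n^{-1/4})$ for each fixed $s\in[2,4)$, uniformly in $e$.

Let $\mathcal B=\{\delta:|\delta|_q\le2KK_1n^{-1/2}\}$, and put $\Delta=\operatorname{diag}(\delta)$ for $\delta\in\mathcal B$. Apply Hölder's inequality to $\sum\delta_ig_i^2$ with $s=2q/(q-1)$, and to $\sum g_i\delta_iw_i$ with $1/s=3/4-1/q$. Both exponents lie in $[2,4)$, so
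$$\|M^{1/2}\Delta M^{1/2}\|=o(1),\qquad \|M^{1/2}\Delta w\|^2=o(n^{1/2})\,|w|_4^2 .\tag{A.12}$$
The first bound shows that $d^*+\delta$ is feasible and that $M_\delta=M(d^*+\delta)$ satisfies $\frac12M\preceq M_\delta\preceq2M$. The resolvent identity gives
$$M_\delta=M-M\Delta M+M\Delta M_\delta\Delta M,\qquad F(d^*+\delta)=F+V^\top\Delta V-V^\top\Delta M_\delta\Delta V .$$
So the first-order condition $\operatorname{diag}M_\delta=\mathbf 1$ reads
$$\delta=\mathcal H^{-1}\big(\operatorname{diag}M-\mathbf 1+r(\delta)\big),\qquad r(\delta)=\operatorname{diag}(M\Delta M_\delta\Delta M).$$

Write $Me_i=M_{ii}e_i+Ae_i$. By (A.12), $0\le r_i(\delta)\le O(1)\delta_i^2+o(n^{1/2})b_i$. Since $\max_i|\delta_i|\le n^{1/q}|\delta|_q=o(1)$, we get $|r(\delta)|_q=o(n^{-1/2})$. By (A.11), the right side of the first-order condition maps $\mathcal B$ continuously into itself. Brouwer's theorem gives a solution $\delta\in\mathcal B$.

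At this point $M_\delta\circ M_\delta\succeq\mathcal H/4\succ0$, so $d^*+\delta$ is the unique maximizer of the concave objective. Finally, by (a) and (A.12),
$$|a^\top(F(\hat d)-F)a|\le n|\delta|_2|Va|_4^2+o(n^{1/2})|Va|_4^2=O(n^{-1/2}).\qquad\square$$

### Proof of Theorem 3.3

Let $a=\Omega^{1/2}v/\|\Omega^{1/2}v\|$. After division by $v^\top\Omega v$, the target is $\psi(Q)=a^\top(E_Qzz^\top)^{-1}a$, and (3.3) says that $a^\top z$ has no limiting atom at zero. We construct two mixtures of laws in $\mathcal N_\epsilon(P)$ that are hard to distinguish and whose values of $\psi$ are far apart.

**Step 1: A growing sequence.** Let $\chi(z)$ be the indicator of $\{\|z\|^2\le K_0n,\ |a^\top z|\le K_0\}$. Put
$$\mathcal T_\chi(B)=n^{-1}E_P\,\chi\,(z^\top Bz)zz^\top,$$
and let $\rho_\chi$ be its top eigenvalue. By (A.1), the variables $z^\top Bz/n$ with $\|B\|_{HS}^2=n$ are bounded in $L^q$. Also $P(\chi=0)=O(1/K_0)$. We can therefore fix $K_0$ so that $\rho_\chi\ge\rho_1>1$ for all large $n$. Note that $\mathcal T_\chi$ preserves positive semidefiniteness and that $\|\mathcal T_\chi B\|\le K_0\|B\|$.

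Let $B_0$ be a top eigenmatrix with $\|B_0\|_{HS}^2=n$. Since $|z^\top Bz|\le z^\top|B|z$, we may take $B_0\succeq0$. Put $s(z)=\chi\,z^\top B_0z/n$. Then $E_Ps^2=\rho_\chi\ge1$ and $\rho_\chi B_0=E_P\,s\,zz^\top$. By (A.1), $\|B_0\|\le\kappa^2$, so $0\le s\le\kappa^2K_0$. For small $\delta$, (3.3) gives $E_P[s^2;|a^\top z|>\delta]\ge1/2$. Hence $E_P(a^\top z)^2s\ge c_1>0$.

Let $B_1=n\mathcal T_\chi(aa^\top)=E_P\,\chi(a^\top z)^2zz^\top$, which has norm at most $K_0^2$. By the spectral theorem,
$$s_k:=a^\top\mathcal T_\chi^k(B_1)a=\frac{\langle B_1,\mathcal T_\chi^{k-1}B_1\rangle}n\ge\rho_\chi^{k-1}\frac{\langle B_1,B_0\rangle^2}{n^2}\ge c_1^2\rho_1^{k-1}.$$
Fix $k\ge2$ so large that, for all large $n$,
$$\sqrt{s_k/k}>50(L_0+4).\tag{A.13}$$

**Step 2: The mixtures.** Let $\lambda>0$ be a small constant and let $0\le t\le n^{-1/4}$. From now on, $O(\cdot)$ may depend on $k$ and $K_0$ but not on $\lambda$, $n$, or $t$. We choose $\lambda$ small and then $n$ large.

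Let $\phi$ be an odd $C^1$ function with $|\phi'|\le1$ and $|\phi|\le2\lambda^{-1/4}$, equal to the identity on $[-\lambda^{-1/4},\lambda^{-1/4}]$. Let $u_1,\dots,u_k$ be independent $N(0,I_m/n)$ vectors, and put $u_0=u_{k+1}=a$. Define
$$h_j(z)=\chi(z)\phi(u_{j-1}^\top z)\phi(u_j^\top z),\qquad h=\lambda\sum_{j=1}^kh_j+th_{k+1},\qquad \pi_{u,t}=1+h-E_Ph .$$
Then $\sup|\pi_{u,t}-1|=O(\lambda^{1/2})$, so $Q_{u,t}=\pi_{u,t}P$ lies in $\mathcal N_\epsilon(P)$.

For fixed $z$ with $\chi(z)=1$ and $1\le j\le k$, the variable $u_j^\top z$ is normal with variance at most $K_0$. Consider replacing $\phi$ by the identity in $h_j$, or in the scalar that multiplies $z$ in $\nabla_{u_j}h$. The resulting error is $O(\lambda^{k+1})$ in every fixed $L^s$ norm over $u$, uniformly in $z$. We call this *removing the truncation*.

**Step 3: The change in the target.** We have
$$E_{Q_{u,t}}zz^\top=I+\lambda\sum_{j\le k}H_j+tH_{k+1},\qquad H_j=E_P\,h_j(zz^\top-I).$$
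This matrix is at least $I/2$. Moreover $\|H_j\|\le(\kappa^2+1)\|h_j\|_{L^2(P)}$, so $\|H_j\|$ has bounded moments of all orders. The same inequality shows that $u\mapsto\psi(Q_{u,t})$ is Lipschitz with constant $O(\lambda^{3/4})$. By the Gaussian Poincaré inequality,
$$\operatorname{Var}_u\psi(Q_{u,t})\le1/n.\tag{A.14}$$

Let $\bar\psi(t)=E_u\psi(Q_{u,t})$. Differentiate in $t$ and expand the inverse to order $k$ in $\lambda$, with remainder $O(\lambda^{k+1})+O(t)$. Each term is a word in the $H_j$ that contains $H_{k+1}$ exactly once. Changing the signs of $u_j,\dots,u_k$ changes the signs of $H_j$ and $H_{k+1}$ only. So a word has mean zero unless it contains every $H_j$. Thus
$$\bar\psi'(t)=(-1)^{k+1}\lambda^k\sum_\sigma E_u\,a^\top H_{\sigma(1)}\cdots H_{\sigma(k+1)}a+O(\lambda^{k+1}),$$
where $\sigma$ runs over the permutations of $\{1,\dots,k+1\}$.

Remove the truncation and integrate over $u$. With $z_1,\dots,z_{k+1}$ i.i.d. from $P$, the term indexed by $\sigma$ becomes
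$$n^{-k/2}E\Big[f\cdot a^\top\prod_{j=1}^{k+1}(z_{\sigma(j)}z_{\sigma(j)}^\top-I)\,a\Big],\qquad f=(a^\top z_1)(a^\top z_{k+1})\prod_{j=1}^{k+1}\chi(z_j)\prod_{j=1}^k\frac{z_j^\top z_{j+1}}{\sqrt n}.$$
Integrating one variable at a time shows that $Ef^2=s_k$. It also shows that, in the presence of the factors $\chi$, any product of terms $z_i^\top z_j/\sqrt n$ along disjoint paths is $O(1)$ in $L^4$.

A term of the matrix product that uses some factor $-I$ has fewer than $k$ inner products, so it contributes $O(n^{-1/2})$. The remaining term is $Eff_\sigma$, where $f_\sigma$ is $f$ with permuted arguments. It equals $s_k$ for the identity and for the reversal.

For any other $\sigma$, some pair $j,j+1$ is not adjacent in $\sigma$. Then $ff_\sigma=n^{-1/2}(z_j^\top z_{j+1})f^\circ$ with $\|f^\circ\|_2=O(1)$. Given the other variables, $f^\circ$ is a function of $z_j$ times a function of $z_{j+1}$. Bessel's inequality $\|E_P\,g(z)z\|\le\|g\|_2$ gives $Eff_\sigma=O(n^{-1/2})$. Hence, for small $\lambda$ and large $n$,
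$$(-1)^{k+1}\bar\psi'(t)=2\lambda^ks_k+O(\lambda^{k+1})\ge\lambda^ks_k.\tag{A.15}$$

**Step 4: An inequality for posterior scores.** Fix $t$. Draw $u$, and then draw $z_1,z_2,\dots$ i.i.d. from $Q_{u,t}$. Let $\mathcal F_N$ be generated by $z_1,\dots,z_N$, and let $\mathcal F_N^{-i}$ omit $z_i$. Let $\partial$ denote either $\partial_t$ or $\nabla_{u_j}$, and put
$$g_i=\partial\log\pi_{u,t}(z_i),\qquad g_i^N=E[g_i\mid\mathcal F_N],\qquad S_N=\sum_{i\le N}g_i^N .$$
Since $E[g_i\mid\mathcal F_N^{-i}]=0$, the sequence $S_N$ is a martingale.

Put $\eta_1=E[g_1\mid\mathcal F_N^{-2}]$, $\eta_2=E[g_2\mid\mathcal F_N^{-1}]$, and $\Delta_i=g_i^N-\eta_i$. Fix a positive semidefinite $B$, and write $\langle\cdot,\cdot\rangle_B$ for the associated form. We have $E\langle\eta_1,g_2^N\rangle_B=E\langle g_1^N,\eta_2\rangle_B=0$. Also $E\langle\eta_1,\eta_2\rangle_B\ge0$, because $\eta_1$ and $\eta_2$ are i.i.d. given $u,z_3,\dots,z_N$. So $E\langle g_1^N,g_2^N\rangle_B\le E\langle\Delta_1,\Delta_2\rangle_B$, and
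$$E\|S_N\|_B^2\le N\,E\|g_1^N\|_B^2+N^2\,|E\langle\Delta_1,\Delta_2\rangle_B|.\tag{A.16}$$
By exchangeability, $\Delta_1$ and $\Delta_2$ each have the law of the martingale increment $g_1^N-g_1^{N-1}$.

Let a bar denote the posterior mean over $u$ given $\mathcal F_N^{-1}$. The conditional density of $z_1$ is $\bar\pi$, and $g_1^N=\overline{\partial\pi}(z_1)/\bar\pi(z_1)$ by Bayes' formula. Since $\partial\pi=\partial h-E_P\partial h$,
$$E\|g_1^N\|_B^2\le\big(1+O(\lambda^{1/2})\big)\,E\int\|\overline{\partial h}\|_B^2\,dP .\tag{A.17}$$

**Step 5: Information about $u_k$.** Take $\partial=\nabla_{u_j}$. Gaussian integration by parts gives $E[u_j\mid\mathcal F_N]=S_N/n$. We can write $g_1=z_1g'+g''$. Here $g'$ is a scalar that vanishes when $\chi(z_1)=0$, and $|g'|,\|g''\|\le1$ for small $\lambda$.

Consider the $2k$ martingales $E[g'\mid\mathcal F_N]$ and $E[g''\mid\mathcal F_N]$, for $j=1,\dots,k$. Their mean squared increments have total sum at most $2k$. So there is an $N$ with
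$$(1+1/k)n\le N\le(1+2/k)n$$
at which all these increments have mean square $O(1/n)$. Fix this $N$, which may depend on $t$.

Write $\Delta_i=z_i\Delta_i'+\Delta_i''$ accordingly, and suppose $\|B\|=O(1)$. Since $\pi_{u,t}\le2$, Assumption M gives $\|z_1^\top Bz_2\|_4=O(n^{1/2})$. Since $|\Delta_1'|\le2$, we have $\|\Delta_1'\|_{8/3}^2=O(n^{-3/4})$. The terms involving $\Delta''_i$ are $O(n^{-1/2})$, because $\|z_i\|^2\le K_0n$ wherever $\Delta_i'\ne0$. Hölder's inequality now gives $E\langle\Delta_1,\Delta_2\rangle_B=O(n^{-1/4})$.

For $0\le j\le k$, let $\gamma_j(B)^2=E\|E[u_j\mid\mathcal F_N]\|_B^2$, and put $\gamma_{k+1}=0$. After removing the truncation,
$$\nabla_{u_j}h=\lambda\chi\,zz^\top(u_{j-1}+u_{j+1})\quad(j<k),\qquad \nabla_{u_k}h=\chi\,zz^\top(\lambda u_{k-1}+ta).$$
For any vector $w$, $n^{-1}\int\|\chi zz^\top w\|_B^2\,dP=w^\top\mathcal T_\chi(B)w$. Conditioning on one observation fewer cannot increase $\gamma_j$. Hence (A.16) and (A.17) give, for $1\le j\le k$,
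$$\gamma_j(B)\le(1+3/k)^{1/2}\lambda\big\{\gamma_{j-1}(\mathcal T_\chi B)+\gamma_{j+1}(\mathcal T_\chi B)\big\}+O(\lambda^{k+1}).\tag{A.18}$$
Terms that vanish as $n\to\infty$ have been absorbed in the remainder.

Start from $\gamma_j(I)=O(1)$. Induction on $l$ in (A.18) gives $\gamma_j(I)=O(\lambda^{\min(j,l)})$, and so $\gamma_j(I)=O(\lambda^j)$. The term with $\gamma_{j+1}$ in (A.18) is therefore $O(\lambda^{j+2})$. Iterating down to $\gamma_0(B)^2=a^\top Ba$ yields
$$\gamma_k(B_1)\le e^{3/2}\lambda^k\sqrt{s_k}+O(\lambda^{k+1})\le5\lambda^k\sqrt{s_k}.\tag{A.19}$$

**Step 6: Information about $t$.** Now take $\partial=\partial_t$, so that $\partial h=h_{k+1}$. Without the truncation, this function is $\chi(a^\top z)(z^\top u_k)$. By (A.17) and (A.19), $E(g_1^N)^2\le30\lambda^{2k}s_k$.

Since $N-n\ge n/k$, some $N'\in(n,N]$ satisfies
$$E(g_1^{N'}-g_1^{N'-1})^2\le(k/n)\,E(g_1^N)^2 .$$
We have $N'\le2n$. The martingale property and (A.16) give
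$$ES_n^2\le ES_{N'}^2\le(2n+4kn)E(g_1^N)^2\le150\,kn\lambda^{2k}s_k .$$

Let $\mathbb P_t=E_uQ_{u,t}^{\otimes n}$. Its score in $t$ is $S_n$, and the last bound holds for every $t\le n^{-1/4}$. Put $t_1=(625\,kn\lambda^{2k}s_k)^{-1/2}$, which is at most $n^{-1/4}$ for large $n$. Then
$$\|\mathbb P_{t_1}-\mathbb P_0\|_{TV}\le\frac12\int_0^{t_1}(ES_n^2)^{1/2}dt\le\frac14 .$$
By (A.13) and (A.15),
$$|\bar\psi(t_1)-\bar\psi(0)|\ge\frac1{25}\sqrt{\frac{s_k}{kn}}>\frac{2(L_0+4)}{\sqrt n}.$$

Suppose an estimator misses $\psi(Q)$ by more than $L_0/\sqrt n$ with probability at most $\alpha$ for every $Q\in\mathcal N_\epsilon(P)$. By (A.14) and Chebyshev's inequality, it lies within $(L_0+4)/\sqrt n$ of $\bar\psi(t)$ with $\mathbb P_t$-probability at least $1-\alpha-1/16$. These events are disjoint for $t=0$ and $t=t_1$. Hence $2\alpha+1/8\ge3/4$, and $\alpha>1/4$. □
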